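# A Short Proof of the Model-Size Scaling Bound for Classification Networks via Nearest Boundary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *Model-Size Scaling Laws for Classification Networks via Manifold Geometry and Box-Model Dimension*. The proof consists of one set inclusion and one determinant estimate, and it assumes no tube formula. It also strengthens the bound: the frontier terms disappear, and the unspecified curvature factor becomes an explicit polynomial, the smallest one valid for tube volumes.

The asymptotic part of the theorem is false as printed. We prove it with an arbitrarily small loss in the exponent, and show by example that this loss is necessary.

## 1 Introduction

A model-size scaling law says that the error of a network decays as a power of its parameter count $\#W$. Theorem 1 of the paper named above, which we call the *source paper*, derives such a bound for classifiers whose decision regions have radius at most $\gamma_s$. Its substance is a bound on the error in terms of $\gamma_s$. The parameter count then enters by substitution.

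The original proof has two stages. The first compares each input with the training points of its region, using a three-term triangle inequality, an average over each region, and three auxiliary functions. The second bounds the full metric neighborhood of each stratum of the target boundary. It needs corrections for the curvature and the frontier of each stratum, and takes them from a tube lemma that is stated without proof. That lemma fails for a flat square (Example 2).

Our goal is to replace both stages by direct arguments. Away from the target boundary, a decision region is either entirely right or entirely wrong, and the training data account for the wrong regions. Near the boundary, we assign each input to its nearest point on the *whole* boundary. The displacement is then normal to the stratum containing that point, so frontiers never arise. What remains is to bound one Jacobian.

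This proves part (i) of the theorem, under the original hypotheses and with a smaller right-hand side. It turns the leading-order approximation of part (ii) into an inequality. For part (iii), we prove a corrected statement and give a counterexample to the printed one.

Section 2 credits earlier work. Section 3 bounds the error by the covering radius, and Section 4 deduces the theorem. Section 5 shows what cannot be improved, and Section 6 concludes. The entire proof is Lemma 1, Appendix A, and the paragraph following Theorem 1.

## 2 Related works

Separating the cells that meet a decision boundary from those that do not is standard for partition classifiers; see Scott and Nowak (2006). Sharma and Kaplan (2022) relate cell size to parameter count. Hwang (2024) reduces the error of a network to the mass of a neighborhood of the target boundary, by the argument that the source paper also uses.

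Our geometric ingredients are classical. The Jacobian of the normal map goes back to Hotelling (1939) and Weyl (1939). Bounding it through the mean curvature is the idea of Heintze and Karcher (1978). The fact that reach bounds curvature comes from Federer (1959); see also Niyogi et al. (2008). Adler and Taylor (2007) decompose tubes stratum by stratum.

The closest tube argument we know is that of Lotz (2015), who covers a neighborhood by the normal tubes of a manifold and of its boundary, and bounds these by integrals of absolute curvature. Lezeau and Lotz (2026) apply normal-tube bounds to network decision boundaries. Our contribution is to show that the present theorem needs only a pointwise Jacobian bound, with no curvature integrals, frontier estimates, Whitney conditions, or injectivity of the normal map.

## 3 Boundary geometry and generalization error

### 3.1 Assumptions and notation

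We use the setting of the source theorem. The input domain is the closed unit ball $B\subset\mathbb R^d$. The data density $\mathcal P$ lies between two positive constants, and $\mathcal P(A)$ is the mass of a set $A$. We write $|A|$ for volume in the dimension of $A$, and $\omega_j$ for the volume of the unit $j$-ball.

The target is $f:B\to\{\mathbf e_1,\dots,\mathbf e_l\}$. Its boundary $\partial f$ is the union of the boundaries of its classes. Thus $\partial f$ is compact, and $f$ is locally constant on $B\setminus\partial f$.

The network $\mathcal M$ is constant on each of finitely many measurable *decision regions*, which partition $B$. Each region lies in a closed ball of radius $\gamma_s$ and contains a closed ball of radius $\beta_l$.

**Assumption (stratified boundary):** The set $\partial f$ is a finite disjoint union of semi-algebraic *strata*. Each is an embedded $C^2$ submanifold without boundary, not necessarily closed, of dimension less than $d$. Moreover, $2\gamma_s\le\gamma_0$, where $\gamma_0\in(0,\infty]$ is the smallest reach of a stratum.

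Here the reach of $S$ is the supremum of the radii within which every point has a unique nearest point in $\overline S$. We write $f_k$ for the union of the $k$-dimensional strata. Being bounded and semi-algebraic, it has finite volume $|f_k|$.

**Assumption (dense coverage):** Every point of $B$ is within $\beta_l$ of one of the training points $\mathbf x_1,\dots,\mathbf x_N$.

**Assumption (histogram or interpolation):** Either the mass of each region equals the fraction of training points in it ($\mathbf 1_{\rm hist}=1$), or $\mathcal M(\mathbf x_i)=f(\mathbf x_i)$ for all $i$ ($\mathbf 1_{\rm hist}=0$).

This is the form in which the source paper uses the histogram condition, in its Eq. (51). Remark 3.1 covers inexact histograms.

The quantity to be bounded is

$$
\mathcal E(\mathcal M):=\mathcal P(\mathcal M\ne f)-\mathbf 1_{\rm hist}\,\frac{\#\{i:\mathcal M(\mathbf x_i)\ne f(\mathbf x_i)\}}{N}.
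$$

Let $T:=\{\mathbf x\in B:\operatorname{dist}(\mathbf x,\partial f)\le2\gamma_s\}$. As in the source paper, $c_{\mathcal P}$ is the average density on $T$, so that $\mathcal P(T)=c_{\mathcal P}|T|$.

### 3.2 Generalization bound at a fixed radius

The first lemma contains the whole learning argument.

**Lemma 1.** *Under the above assumptions, $\mathcal E(\mathcal M)\le c_{\mathcal P}|T|$.*

*Proof.* Let $U$ be the union of the regions on which $\mathcal M$ is wrong at every point. If $\mathbf x\notin T$, the convex set $\{\mathbf z\in B:\|\mathbf z-\mathbf x\|\le2\gamma_s\}$ misses $\partial f$, so $f$ is constant on it. This set contains the region of $\mathbf x$. Hence

$$
\{\mathcal M\ne f\}\subseteq T\cup U. \tag{1}
$$

Under the histogram condition, $\mathcal P(U)$ is the fraction of training points in $U$, and all of these are misclassified. Under interpolation, $U$ is empty, because the inscribed ball of every region contains a training point. $\square$

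**Remark 3.1.** *If the true and empirical masses of the regions differ by $\Delta$ in total variation, the same proof adds $\mathbf 1_{\rm hist}\Delta$ to this bound and to those of Theorem 1.*

The second lemma bounds $|T|$ (proof in Appendix A). Its curvature factor is

$$
C(t):=\frac1{2t}\int_{-t}^{t}(1+s)^{d-1}\,ds=\sum_{j\ge0}\binom{d-1}{2j}\frac{t^{2j}}{2j+1},\qquad C(0):=1. \tag{2}
$$

This polynomial is nondecreasing for $t\ge0$ and equals $1+O(t^2)$ near zero. It is identically $1$ when $d\le2$.

**Lemma 2.** *For every finite $r$ with $0<r\le\gamma_0$,*

$$
\big|\{\mathbf x\in\mathbb R^d:\operatorname{dist}(\mathbf x,\partial f)\le r\}\big|\le C(r/\gamma_0)\sum_{k=0}^{d-1}r^{d-k}\,\omega_{d-k}\,|f_k|. \tag{3}
$$

## 4 From geometry to scaling laws

### 4.1 Box-model dimension

Following the source paper, define $\alpha^*$, together with the abbreviation $D^*$, by

$$
\gamma_s=\#W^{-1/D^*},\qquad D^*=\log_2(1+\alpha^*). \tag{4}
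$$

Consider a family of networks for a fixed target, with $\gamma_s\to0$ and $\#W\to\infty$. Its upper box-model dimension is

$$
\bar D=\log_2(1+\alpha_{\mathcal M}):=\limsup\frac{\log\#W}{\log(1/\gamma_s)}=\limsup D^*,
$$

where, as in the source paper, $0<\alpha_{\mathcal M}<\infty$.

### 4.2 Scaling with network size

**Theorem 1.** *Suppose the assumptions of Section 3.1 hold, and put $C_0(\gamma_s):=C(2\gamma_s/\gamma_0)=1+O(\gamma_s^2)$.*

*(i) We have*

$$
\mathcal E(\mathcal M)\le c_{\mathcal P}\,C_0(\gamma_s)\sum_{k=0}^{d-1}\left(\frac{2}{\#W^{1/\log_2(1+\alpha^*)}}\right)^{d-k}\omega_{d-k}\,|f_k|. \tag{5}
$$

*(ii) Suppose also that $|f_{d-1}|>0$. Then, with an implied constant depending only on the stratified boundary,*

$$
\mathcal E(\mathcal M)\le\big(1+O(\gamma_s)\big)\,\frac{4c_{\mathcal P}|f_{d-1}|}{\#W^{1/\log_2(1+\alpha^*)}}. \tag{6}
$$

*(iii) Along a family as in Section 4.1 satisfying these hypotheses, for every $\epsilon>0$ and all sufficiently large $\#W$,*

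$$
\mathcal E(\mathcal M)\le\frac{4c_{\mathcal P}|f_{d-1}|}{\#W^{1/(\bar D+\epsilon)}}. \tag{7}
$$

*If the upper limit defining $\bar D$ is a limit, then $\alpha^*\to\alpha_{\mathcal M}$. If $\Lambda:=\limsup\gamma_s\,\#W^{1/\bar D}$ is finite, then*

$$
\mathcal E(\mathcal M)\le\big(\Lambda+o(1)\big)\,\frac{4c_{\mathcal P}|f_{d-1}|}{\#W^{1/\bar D}}. \tag{8}
$$

*Proof.* (i) Combine Lemma 1 with Lemma 2 at $r=2\gamma_s$, and substitute (4). (ii) Since $\omega_1=2$, the term $k=d-1$ of the sum is $4\gamma_s|f_{d-1}|$. The other terms are $O(\gamma_s^2)$, and $C_0(\gamma_s)=1+O(\gamma_s^2)$. (iii) Eventually $0<D^*\le\bar D+\epsilon/2$, so $\gamma_s=o(\#W^{-1/(\bar D+\epsilon)})$, and (6) gives (7). The convergence claim follows from $\alpha^*=2^{D^*}-1$. Finally, inserting $\gamma_s\le(\Lambda+o(1))\,\#W^{-1/\bar D}$ in (6) gives (8). $\square$

**Comparison with the source statement.** Its Eq. (21) is (5) with nonnegative frontier terms added. It gives no formula for its uniform curvature factor, but Example 1 shows that any factor valid for spheres is at least ours. Thus (5) implies Eq. (21). Its Eq. (22), stated as a leading-order approximation, is (6) with the factor $1+O(\gamma_s)$ suppressed.

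Its Eq. (23) is (7) with $\epsilon=0$. Inequality (8) recovers this to leading order when $\Lambda\le1$. That holds, for example, if the source paper's growth condition (15) is satisfied with $\alpha=\alpha_{\mathcal M}$.

## 5 Limitations

We do not prove part (iii) in its printed form, because two of its assertions are false. An upper limit need not be a limit, so $\alpha^*$ need not converge. Also, the passage from Eq. (27) to Eq. (28) in the source paper lets $\epsilon\to0$, although the threshold for $\#W$ depends on $\epsilon$. Example 3 shows that Eq. (23) can fail by an unbounded factor.

### 5.1 Illustrative examples

None of these examples is used in the proof.

**Example 1** (The factor in Lemma 2 is optimal). Let $\partial f$ be a sphere $S$ of radius $\tau$. It has reach $\tau$ and no frontier. For $r\le\tau$, its $r$-neighborhood has volume

$$
\omega_d\big((\tau+r)^d-(\tau-r)^d\big)=C(r/\tau)\cdot2r\,|S|.
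$$

Thus (3) is an equality.

**Example 2** (A frontier term is not enough). Let $S$ be a flat open square of side $a$ in $\mathbb R^3$, so that its reach is infinite. Lemma 5 of the source paper bounds the volume of its $r$-neighborhood by $2ra^2+2\pi ar^2$. This tends to zero with $a$, although the neighborhood always contains a ball of radius $r$. In (3), the missing volume is assigned to the vertices, which are strata themselves.

**Example 3** (The corrections to part (iii) are necessary). Take $d=1$ and $\mathcal P=1/2$. Let $f=\mathbf e_1$ on $[-1,0]$ and $f=\mathbf e_2$ on $(0,1]$, so that $\partial f=\{0\}$ and $\gamma_0=\infty$.

For $n\ge2$, use the training points $j/(4n)$ with $|j|\le4n$. Cut $[-1,1]$ into right-closed intervals at $\theta=1/(8n)$ and at the points $j/n$ with $0<|j|<n$. Take a strictly increasing one-hidden-layer ReLU network with $2n$ units that has its interior kinks at these cuts and vanishes at $\theta$. Let $\mathcal M$ output $\mathbf e_2$ exactly where this function is positive. Splitting each hidden unit into $m$ copies preserves the function and gives $\#W=\Theta(mn)$.

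The training points form a $1/(8n)$-covering, every region has length at least $7/(8n)$, and $\mathcal M$ interpolates. Hence all the assumptions hold. The error set is $(0,\theta]$, and

$$
\gamma_s=\frac9{16n},\qquad \mathcal E(\mathcal M)=\frac1{16n}.
$$

With $m=\lceil\log n\rceil$ we get $D^*\to\bar D=1$, while $\#W\cdot\mathcal E(\mathcal M)\to\infty$. So (7) fails at $\epsilon=0$, whatever constant is placed in front. If $m$ instead alternates between $1$ and $n$ along a rapidly increasing sequence of $n$, then $D^*$ has limit points $1$ and $2$, and $\alpha^*$ does not converge.

## 6 Conclusions

The model-size bound follows from two facts: errors far from the target boundary fill whole decision regions, and inputs near the boundary lie on normals to its strata. Using them directly removes the frontier terms and determines the curvature factor. The resulting rate is $\#W^{-1/\bar D+o(1)}$, and the $o(1)$ cannot be dropped without a further hypothesis.

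## References

Source paper. *Model-Size Scaling Laws for Classification Networks via Manifold Geometry and Box-Model Dimension.* Manuscript.

R. J. Adler and J. E. Taylor. *Random Fields and Geometry.* Springer, 2007.

H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

E. Heintze and H. Karcher. A general comparison theorem with applications to volume estimates for submanifolds. *Ann. Sci. École Norm. Sup.*, 11:451–470, 1978.

H. Hotelling. Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.*, 61:440–460, 1939.

W.-L. Hwang. Generalization bounds for regression and classification on adaptive covering input domains. arXiv:2407.19715, 2024.

P. Lezeau and M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.

M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. *Proc. Amer. Math. Soc.*, 143:1875–1889, 2015.

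P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 39:419–441, 2008.

C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory*, 52:1335–1353, 2006.

U. Sharma and J. Kaplan. Scaling laws from the data manifold dimension. *J. Mach. Learn. Res.*, 23, 2022.

H. Weyl. On the volume of tubes. *Amer. J. Math.*, 61:461–472, 1939.

## A Proof of Lemma 2

We use two standard facts. The first is the change-of-variables inequality: under a $C^1$ map between $d$-dimensional manifolds, injective or not, the image of a Borel set has volume at most the integral of the absolute Jacobian over that set.

The second is the tangent description of reach (Federer, 1959, Theorem 4.18). If a closed set has reach at least $\gamma_0$ and contains $\mathbf y$ and $\mathbf z$, then $\mathbf z-\mathbf y$ is within $\|\mathbf z-\mathbf y\|^2/(2\gamma_0)$ of its tangent cone at $\mathbf y$. A stratum $S$ agrees with $\overline S$ near each $\mathbf y\in S$, so that cone is $T_{\mathbf y}S$. Therefore

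$$
|\langle\mathbf v,\mathbf z-\mathbf y\rangle|\le\frac{\|\mathbf v\|\,\|\mathbf z-\mathbf y\|^2}{2\gamma_0}
\qquad(\mathbf y,\mathbf z\in S,\ \mathbf v\perp T_{\mathbf y}S). \tag{9}
$$

*Proof.* Step 1: Nearest points. Suppose $\operatorname{dist}(\mathbf x,\partial f)\le r$. Choose a nearest point $\mathbf y\in\partial f$, and let $S$ be its stratum. Since $\mathbf y$ minimizes $\|\mathbf x-\cdot\|^2$ on $S$, we have $\mathbf x-\mathbf y\perp T_{\mathbf y}S$. It therefore suffices to show, for each $k$-dimensional stratum $S$, that

$$
\big|\{\mathbf y+\mathbf v:\mathbf y\in S,\ \mathbf v\perp T_{\mathbf y}S,\ \|\mathbf v\|\le r\}\big|\le C(r/\gamma_0)\,r^{d-k}\omega_{d-k}|S|. \tag{10}
$$

This is clear for $k=0$, so let $k\ge1$.

Step 2: The Jacobian. Split $S$ into countably many Borel pieces, each inside a chart $\varphi$ carrying a $C^1$ orthonormal normal frame $\nu_1,\dots,\nu_{d-k}$. Over each piece, the set in (10) is the image of

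$$
(\mathbf y,\mathbf w)\mapsto\mathbf y+\mathbf v,\qquad \mathbf v=\sum_jw_j\nu_j(\mathbf y),\qquad\|\mathbf w\|\le r.
$$

The derivative in $\mathbf w$ is an isometry onto the normal space. Hence the absolute Jacobian is $|\det(I+A_{\mathbf v})|$, where $A_{\mathbf v}$ is the tangential part of the derivative of $\mathbf v$ in $\mathbf y$. Differentiating $\langle\mathbf v,\partial_j\varphi\rangle=0$ gives

$$
\langle A_{\mathbf v}\partial_i\varphi,\partial_j\varphi\rangle=-\langle\mathbf v,\partial_i\partial_j\varphi\rangle.
$$

So $A_{\mathbf v}$ is symmetric and linear in $\mathbf v$. If $c$ is the image under $\varphi$ of a straight line, with $c(0)=\mathbf y$, then putting $\mathbf z=c(s)$ in (9), dividing by $s^2/2$, and letting $s\to0$ gives

$$
|\langle A_{\mathbf v}c'(0),c'(0)\rangle|=|\langle\mathbf v,c''(0)\rangle|\le\|\mathbf v\|\,\|c'(0)\|^2/\gamma_0.
$$

Thus $\|A_{\mathbf v}\|\le\|\mathbf v\|/\gamma_0\le1$.

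Step 3: Averaging. Fix $\mathbf y$ and write $\operatorname{tr}A_{\mathbf v}=(d-1)\langle\mathbf h,\mathbf v\rangle$ with $\mathbf h$ normal. Since $k\le d-1$, Step 2 gives $\|\mathbf h\|\le1/\gamma_0$. Apply the arithmetic–geometric mean inequality to the $k$ nonnegative eigenvalues of $I+A_{\mathbf v}$ together with $d-1-k$ ones:

$$
0\le\det(I+A_{\mathbf v})\le(1+\langle\mathbf h,\mathbf v\rangle)^{d-1}.
$$

Slice the normal disc $\|\mathbf v\|\le r$ into chords parallel to $\mathbf h$, taking any direction if $\mathbf h=0$. On each chord, $\langle\mathbf h,\mathbf v\rangle$ runs uniformly over an interval $[-a,a]$ with $a\le r/\gamma_0$. By (2), the mean of the right-hand side on that chord is $C(a)\le C(r/\gamma_0)$.

The integral of the Jacobian over the disc is therefore at most $C(r/\gamma_0)\,r^{d-k}\omega_{d-k}$. Integrating over $\mathbf y\in S$ proves (10), and summing over the strata proves (3). $\square$
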